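# The Optimal Polynomial-time Rate for Learning a Hölder Function of Smooth Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regression function that is a composition of simpler functions can be estimated at a rate that partly or wholly avoids the curse of dimensionality. The general estimators known to attain such rates solve a global optimization problem. This leaves open which rate is possible in polynomial time.

We consider an $\alpha$-Hölder link of $t$ variables, $\alpha\le1$, applied to $\beta$-smooth features of $d$ variables. We give a polynomial-time estimator whose risk, under every input distribution, is $N^{-2\alpha/(2\alpha+\kappa)}$ up to logarithmic factors. Here $N$ is the sample size divided by the noise variance, and
$$\kappa=\max\Big\{t,\ \frac t2+\frac{d-t/2}{\beta}\Big\}.$$
This improves on the effective dimension $t+(d-t)/\beta$ of local methods.

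For $\beta\ge3$ we prove that no polynomial-time estimator has a better exponent uniformly over input distributions and noise levels, even if the features are additive. The lower bound assumes the partite hypergraphic planted clique conjecture. Under this conjecture and in this range, the minimax exponent is attainable in polynomial time if and only if $\beta\ge 2d/t-1$.

**Keywords:** composite functions · nonparametric regression · statistical-computational gap · non-local means · high-frequency periodic functions · planted clique

## 1 Introduction

Compositional structure is a standard statistical explanation for the success of deep networks. If the target is built from functions that are smooth or have few arguments, least squares over a suitable class of networks converges at the rate of the hardest single component [3, 13, 18]. These theorems need a nearly global minimizer of a non-convex risk. Schmidt-Hieber [18] raises the size of the optimization error as an open problem. Behind it lies a question about all algorithms: what is the best rate attainable in polynomial time?

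We study the basic composition $f=g\circ z$, where $z:[0,1]^d\to\mathbb R^t$ is a smooth feature map and $g$ is a rough link. Both are unknown, and $d$ is fixed. The model includes multi-index models and additive models with an unknown link.

On a small cube, $z$ is nearly a polynomial, and all candidate polynomials can be listed. One can therefore fit each cube separately. This is wasteful, because the same piece of $g$, described by $M$ numbers say, is learned again in many cubes. Sharing it seems to require choosing the polynomials of all cubes jointly, from exponentially many combinations.

We show that an efficient estimator needs to pay only $\sqrt M$ parameters per cube. Two noisy vectors of length $M$ can be compared at squared distance $\sqrt M$, although estimating either of them costs $M$. Our estimator uses such comparisons to decide which cubes may share data. We then show that $\sqrt M$ cannot be improved, by turning the edges of a random hypergraph into nearly orthogonal high-frequency waves. The waves of a planted clique add up to a composite function.

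Section 2 states the results. Section 3 solves a finite denoising problem, and Section 4 derives the upper bound from it. Section 5 proves the lower bound.

### 1.1 Related Work

The closest work is that of Juditsky, Lepski and Tsybakov [12], who studied $g\circ z$ with $t=1$ in Gaussian white noise. For $\alpha\le1<\beta\le2$ their estimator adapts to the local structure and has effective dimension $1+(d-1)/\beta$, which is optimal for the sup-norm loss. Faster rates hold for the squared loss. Baraud and Birgé [2] obtained them by model selection, and Schmidt-Hieber [18] by empirical risk minimization. Horowitz and Mammen [10] treated additive features with a smooth link. None of these three works gives a polynomial-time algorithm. Wu and Maggioni [24] give efficient estimators for feature maps with a special geometric structure.

Averaging similar patches is the idea of non-local means [7], which is analyzed statistically in [1]. The square-root advantage of testing over estimation is classical [11]. Our addition is a covering procedure that handles unknown warps, false matches and arbitrary designs.

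Statistical-computational gaps were derived from planted clique in [4, 15], and from its hypergraph version in [6, 25]. We use the Gaussianization of edges from [5, 15]. We also use the device of Brennan and Bresler [6] of applying a matrix of bounded norm and then completing the noise to white noise.

Shamir [19] and Takhanov et al. [21] obtain lower bounds for gradient methods from the near-orthogonality of periodic functions with different frequencies, the latter through a Bessel-type inequality. Lemma 8 is an estimate of this kind, which we use to control the noise in a reduction. Cryptographic lower bounds for neural networks, such as those in [8], let the input dimension grow.

### 1.2 Notation

The parameters $d,t,\alpha,\beta$ are fixed, with $1\le t\le d$. We write $A\lesssim B$ if $A\le cB$ for a constant $c$ that depends only on fixed parameters. Exponents of running times may also depend on them. We put $[n]=\{1,\dots,n\}$.

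The norm $\|\cdot\|_{C^\gamma}$ bounds the derivatives of order less than $\gamma$, together with the Hölder seminorm of exponent $\gamma-\lceil\gamma\rceil+1$ of the derivatives of order $\lceil\gamma\rceil-1$. Real arithmetic and Gaussian sampling have unit cost; see [15] for the discretization of such reductions.

## 2 Main results

Let $\beta\ge1$ and
$$\mathcal F=\big\{g(z_1,\dots,z_t):\ \|g\|_{C^\alpha(\mathbb R^t)}\le1,\ \ \|z_v\|_{C^\beta([0,1]^d)}\le1\big\}.$$
Let $\mathcal A\subset\mathcal F$ be the subclass in which each $z_v$ is a sum of univariate functions of the coordinates. The radius $1$ is a normalization, and all proofs work for any fixed positive radii.

We observe $n$ independent pairs $(X_i,Y_i)$ with
$$X_i\sim P,\qquad Y_i=f(X_i)+\sigma\xi_i,$$
where the $\xi_i$ are standard normal and independent of the $X_i$. The distribution $P$ on $[0,1]^d$ is arbitrary and unknown. The variance $\sigma^2\in[1,n]$ is known, and $N=n/\sigma^2$.

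An estimator is a randomized algorithm that receives the sample and a point $x$ and returns $\hat f(x)$. It is *efficient* if it runs in time $n^{O(1)}$. Its risk is
$$\mathcal R(\hat f,f)=\mathbb E(\hat f(X)-f(X))^2$$
for an independent $X\sim P$.

We say that an estimator has *effective dimension* $D$ on a class if its risk is at most $n^{o(1)}N^{-2\alpha/(2\alpha+D)}$, uniformly in $f$, $P$ and $\sigma$. For $\alpha\le1$ and unlimited computation, the best effective dimension is $\max\{t,d/\beta\}$ on $\mathcal F$ and $t$ on $\mathcal A$. These are the usual entropy rates; see [2, 18, 20]. Define
$$\kappa_0=\frac t2+\frac{d-t/2}{\beta},\qquad \kappa=\max\{t,\kappa_0\}.$$

**Theorem 1.** *Let $0<\alpha\le1\le\beta$. There is an efficient estimator such that, for all $f\in\mathcal F$, $P$ and $\sigma$,*
$$\mathcal R(\hat f,f)\lesssim(\log n)^6\,N^{-2\alpha/(2\alpha+\kappa)}.$$

Theorem 1 is unconditional. Note that $\kappa<t+(d-t)/\beta$ whenever $\beta>1$ and $d>t$.

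For the lower bound, take $K$ known disjoint sets of $r$ vertices each, called *parts*. Under $H_0$, every set of $s$ vertices is an edge independently with probability $1/2$. Under $H_1$, we also choose one uniform vertex from each part and add all edges among the chosen vertices. The following is a weak form of the partite hypergraphic planted clique conjecture of [6].

**Assumption HPC.** *Fix $s\ge3$ and $\eta>0$, and let $K=K(r)\to\infty$ with $K\le r^{1-\eta}$. No randomized algorithm running in time $r^{O(1)}$ distinguishes $H_0$ from $H_1$ with both error probabilities tending to zero.*

**Theorem 2.** *Let $\alpha>0$, $d\ge2t$, $\beta\ge2+1/(\lfloor d/t\rfloor-1)$ and $0<\kappa'<\kappa_0$. There is a sequence of triples $(n,\sigma,P)$, with $N\to\infty$, $n\le N^{O(1)}$ and uniformly bounded densities, for which the following holds. Under Assumption HPC, every efficient estimator satisfies*
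$$\sup_{f\in\mathcal A}\mathcal R(\hat f,f)>N^{-2\alpha/(2\alpha+\kappa')}$$
*for infinitely many terms of the sequence. If $\kappa_0<2\alpha$, one can take $\sigma=1$.*

**Corollary 3.** *Suppose that Assumption HPC holds.*

*(a) Let $\alpha\le1$ and $\beta\ge3$. On both $\mathcal F$ and $\mathcal A$, the best effective dimension of an efficient estimator is exactly $\kappa$. It equals the minimax value if and only if $\beta\ge2d/t-1$.*

*(b) Let $t=\alpha=\sigma=1$, $d\ge3$ and $\beta\ge1$. The minimax rate $n^{-2/3+o(1)}$ on $\mathcal A$ is attained by an efficient estimator if and only if $\beta\ge2d-1$.*

*Proof.* (a) Theorem 1 gives the upper bound, and no estimator has effective dimension below $t$. The inequality $\kappa_0>t$ is equivalent to $\beta<2d/t-1$. In that case $\beta\ge3$ forces $d>2t$, so Theorem 2 applies. The second statement follows because $\kappa_0>d/\beta$.

(b) If $\beta\ge2d-1$, use Theorem 1. Otherwise choose $\beta'\in[\max\{\beta,3\},2d-1)$ so close to $2d-1$ that its value of $\kappa_0$ lies in $(1,2)$. Apply Theorem 2 to the class with smoothness $\beta'$ and a small radius, which is contained in $\mathcal A$. ∎

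**Remark 1.** The value $\kappa$ in part (a) holds for every class between $\mathcal A$ and $\mathcal F$. This covers features computed by deep compositions of $\beta$-smooth functions, provided that the architecture can express sums. Such structure can improve the minimax exponent, but it does not improve the polynomial-time exponent.

**Remark 2.** The distribution in Theorem 2 is uniform on a union of cubes that depends on $n$. When $\kappa_0\ge2\alpha$, the proof takes $\sigma$ to be a power of $n$, which is the regime of the white noise model in [12]. We do not claim optimality at $\sigma=1$ in that case.

## 3 Denoising with hidden charts

We observe $y_i=f_i+\sigma\xi_i$ for $i\in[n]$, where $|f_i|\le1$ and $\sigma\ge1$. The set $[n]$ is partitioned into at most $C$ known *cells*. A *chart* of a cell is a map from that cell to a set of *bins*, which is common to all cells.

We are given a number $\varepsilon>0$ and a list of $n^{O(1)}$ charts. There is an unknown function $\theta$ on the bins. There are also $W$ unknown sets of at most $M$ bins each, called *windows*. We are promised that each cell $c$ has a *true* chart $Z_c^*$ in the list, such that the range of $Z_c^*$ lies in one window and
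$$|f_i-\theta(Z_c^*(i))|\le\varepsilon\qquad(i\in c).\tag{1}$$

**Theorem 4.** *Put $R=C\sqrt M+WM$. A polynomial-time algorithm returns $\hat f\in[-1,1]^n$ with*
$$\mathbb E\sum_{i=1}^n(\hat f_i-f_i)^2\lesssim(\log n)^5\,(n\varepsilon^2+\sigma^2R).$$

Knowing the true charts would give $WM$ in place of $R$. Treating the cells separately would give $CM$.

### 3.1 The algorithm

Let $\bar n$ be the least power of two that is at least $n$. Put $T=(2+\log_2\bar n)^2$ and $\tau^2=T\sigma^2$. Let $\ell$ be a sufficiently large constant multiple of $\log n$.

Draw independent vectors $e_1,\dots,e_T\sim\mathcal N(0,\tau^2I)$, and let $\bar e$ be their average. A covariance computation shows that the vectors $y+e_j-\bar e$ are independent with law $\mathcal N(f,\tau^2I)$. We call them *copies* of the data.

For a chart $Z$ and a bin $u$ in its range, let $\bar f_Z(u)$ and $\bar y_Z(u)$ be the averages over $Z^{-1}(u)$ of $f$ and of the copy in use. Fix a power of two $w\le n$, and put
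$$A_Z=\{u:\ w\le|Z^{-1}(u)|<2w\},\qquad v=\tau^2/w.$$

Let $Z,Z'$ be charts of different cells, and let $\emptyset\ne U\subseteq A_Z\cap A_{Z'}$. The differences $D_u=\bar y_{Z'}(u)-\bar y_Z(u)$, $u\in U$, are independent Gaussians with known variances $v_u\le2v$. We say that $Z'$ *passes the test against $Z$ on $U$* if
$$\hat\Delta:=\sum_{u\in U}(D_u^2-v_u)\le6\varepsilon^2|U|+16v\ell\sqrt{|U|}.$$

**Lemma 5.** *Let $\Delta=\sum_{u\in U}(\bar f_{Z'}(u)-\bar f_Z(u))^2$. With probability at least $1-4e^{-\ell}$, both of the following hold.*

*(a) If $Z$ and $Z'$ are true, the test is passed.*

*(b) If the test is passed, then $\Delta\le12\varepsilon^2|U|+64v\ell\sqrt{|U|}$.*

*Proof.* Write $D_u=b_u+\sqrt{v_u}\,\gamma_u$ with standard normal $\gamma_u$. Then
$$\hat\Delta-\Delta=2\sum_u b_u\sqrt{v_u}\,\gamma_u+\sum_u v_u(\gamma_u^2-1).$$
With probability at least $1-2e^{-\ell}$, the first term has absolute value at most $4\sqrt{v\Delta\ell}\le\Delta/2+8v\ell$. By the weighted chi-square inequality [14, Lemma 1], with the same probability the second has absolute value at most $4v\sqrt{|U|\ell}+4v\ell$. Hence
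$$|\hat\Delta-\Delta|\le\Delta/2+16v\ell\sqrt{|U|}.$$
This gives (b). It also gives (a), since $\Delta\le4\varepsilon^2|U|$ for true charts by (1). ∎

We run the following procedure for every chart $Z$ and every $w$. Initially all bins of $A_Z$ are *open*. There is one *phase* for each $k=\bar n,\bar n/2,\dots,1$, in this order. Phase $k$ tries to give each open bin $k$ *donors*, which are charts of distinct other cells. At the start of a phase, the donors of all open bins are discarded.

For a chart $Z'$ of another cell, let $U(Z')$ be the current set of open bins in $A_Z\cap A_{Z'}$ that have no donor from the cell of $Z'$. This set can only shrink during a phase. The phase has one *round* for each power of two $m\in(k^2,\bar n]$, in decreasing order. A round has two steps.

1. Using a copy reserved for the pair $(k,m)$, test every $Z'$ with $0<|U(Z')|\le m$ against $Z$ on $U(Z')$.
2. Go through the charts that passed. If $|U(Z')|>m/2$ when the turn of $Z'$ comes, make $Z'$ a donor of every bin in $U(Z')$. Close a bin as soon as it has $k$ donors.

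After the last phase, take a new copy. Estimate a closed bin $u$ by the average of $\bar y_{Z'}(u)$ over its donors, and an open bin by $\bar y_Z(u)$.

Each bin in the range of $Z$ belongs to $A_Z$ for exactly one $w$. Giving each index the estimate of its bin, clipped to $[-1,1]$, therefore defines a vector $\hat f^Z$ on the cell of $Z$. Finally, in each cell we return the vector $\hat f^Z$ that is closest in Euclidean norm to one more new copy.

The algorithm uses at most $T$ copies and runs in polynomial time.

### 3.2 Proof of Theorem 4

The sets tested in a round depend only on earlier copies. There are $n^{O(1)}$ tests, so the conclusions of Lemma 5 hold for all of them with probability at least $1-n^{-2}$. We condition on any outcome of the testing copies for which this happens. Events of probability $O(n^{-2})$ contribute only $O(1)$ to the expected error.

Fix $w$, and consider only the runs in which $Z$ is a true chart. Their donors need not be true.

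**Lemma 6.** *After phase $k$, these runs have at most $3kR$ open bins in total.*

*Proof.* We first show that, at the end of the phase,
$$|U(Z')|\le k^2\quad\text{for every true chart }Z'\text{ of another cell}.\tag{2}$$
Initially $|U(Z')|\le\bar n$. Suppose that $0<|U(Z')|\le m$ at the start of round $m$. Then $Z'$ is tested and passes. At its turn, either $|U(Z')|\le m/2$ already, or it becomes a donor and $U(Z')$ becomes empty. Induction gives (2). If the phase has no rounds, then $\bar n\le k^2$ and (2) is immediate.

Assign each cell to a window containing the range of its true chart. Consider one window, with $C'$ cells assigned to it. Let $\deg u$ be the number of these cells $c$ with $u\in A_{Z_c^*}$.

An open bin $u$ of such a cell $c$ has at most $k-1$ donors. It therefore lies in $U(Z^*_{c'})$ for at least $\deg u-k$ of the other cells $c'$ of the window. By (2),
$$\sum_{u\text{ open for }c}(\deg u-k)_+\le k^2C'.\tag{3}$$

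Put $D=2k(1+C'/\sqrt M)$. There are at most $MD$ open pairs $(c,u)$ with $\deg u\le D$. Every other open pair has $\deg u-k\ge D/2$, so by (3) their number is at most
$$2k^2C'^2/D\le kC'\sqrt M.$$
The total for this window is at most $2kM+3kC'\sqrt M$. Summing over the windows proves the lemma. ∎

Let $n_k$ be the total number of open bins at the start of phase $k$. Then
$$wn_k\le n,\qquad n_k\le6kR.\tag{4}$$
The second inequality is Lemma 6 for phase $2k$, and it is trivial for the first phase.

Suppose that $Z'$ becomes a donor on a set $U'$ in round $m$. Then $|U'|>m/2\ge k^2$, and $Z'$ passed a test on a superset of $U'$ of size at most $m$. By Lemma 5(b),
$$\sum_{u\in U'}(\bar f_{Z'}(u)-\bar f_Z(u))^2\lesssim\varepsilon^2m+v\ell\sqrt m\lesssim|U'|\Big(\varepsilon^2+\frac{v\ell}k\Big).$$

No bin gets more than $k$ donors, so the sizes $|U'|$ in this phase sum to at most $kn_k$. A closed bin averages $k$ donors. By Jensen's inequality, the squared biases of the bins closed in this phase sum to $O(n_k(\varepsilon^2+v\ell/k))$. The donors of a bin come from distinct cells, so the variances sum to at most $n_kv/k$.

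Each bin contains fewer than $2w$ indices. By (4), the contribution of this phase to the total squared error, measured from the bin averages $\bar f_Z(u)$, is
$$\lesssim wn_k\Big(\varepsilon^2+\frac{v\ell}k\Big)\lesssim n\varepsilon^2+\tau^2\ell R.$$
At most $3R$ bins remain open at the end, and they contribute $O(\tau^2R)$. By (1), each $f_i$ is within $2\varepsilon$ of its bin average. Summing over $w$ and $k$, and writing $\|\cdot\|_c$ for the Euclidean norm on cell $c$, we get
$$\mathbb E\sum_c\|\hat f^{Z_c^*}-f\|_c^2\lesssim(\log n)^2\,(n\varepsilon^2+\tau^2\ell R).\tag{5}$$

It remains to account for the final selection. With probability at least $1-n^{-2}$, the noise $\xi'$ of the last copy satisfies $|\langle\xi',a-a'\rangle|\le\tau\sqrt{2\ell}\,\|a-a'\|_c$ for all candidates $a,a'$ of the same cell $c$. The selected vector $a$ and the vector $a^*=\hat f^{Z_c^*}$ then satisfy
$$\|a-f\|_c^2\le\|a^*-f\|_c^2+2\tau\sqrt{2\ell}\,\|a-a^*\|_c.$$
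Hence $\|a-f\|_c^2\lesssim\|a^*-f\|_c^2+\tau^2\ell$. Since $C\le R$ and $\tau^2\ell\lesssim\sigma^2\log^3n$, the theorem follows from (5). ∎

## 4 Application of Theorem 4 to composite functions

*Proof of Theorem 1.* Put $h=N^{-1/(2\alpha+\kappa)}$ and $\delta=1/\lceil h^{-1/\beta}\rceil$. Then $h\le2\delta$. Partition $[0,1]^d$ into $C=\delta^{-d}$ cubes of side $\delta$. The sample points in one cube form a cell.

**Charts.** On a cube with corner $x_0$, expand each $z_v$ to degree $\lceil\beta\rceil-1$ in the variable $(x-x_0)/\delta$. Round the coefficients, which are bounded, to multiples of $h$. The resulting polynomial map $p$ is within $O(\delta^\beta+h)=O(h)$ of $z$ on the cube.

There are $h^{-O(1)}$ possible maps $p$. For each of them we list the chart
$$i\mapsto\lfloor p(X_i)/h\rfloor\in\mathbb Z^t.$$
Then (1) holds with $\theta(u)=g(hu)$ and a known $\varepsilon\lesssim h^\alpha$.

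**Windows.** The map $z$ is Lipschitz. Hence the range of a true chart lies in $\{u:\|hu-a\|_\infty\le c\delta\}$, for a constant $c$ and some $a\in\delta\mathbb Z^t\cap[-1,1]^t$. Thus $W\lesssim\delta^{-t}$, $M\lesssim(\delta/h)^t$ and
$$R\lesssim\delta^{-d}(\delta/h)^{t/2}+h^{-t}\lesssim h^{-\kappa}.$$
For every position of the sample points, Theorem 4 bounds the mean squared error at those points by a constant times
$$(\log n)^5\,(h^{2\alpha}+h^{-\kappa}/N)=2(\log n)^5\,N^{-2\alpha/(2\alpha+\kappa)}.\tag{6}$$

**Prediction at a new point.** We may assume $q:=\log n\ge2$. Add independent noise to raise the variance of each label to $q\sigma^2$. Given $x$, append the pair $(x,Y_0)$ with an artificial label $Y_0\sim\mathcal N(0,q\sigma^2)$. Permute the $n+1$ pairs at random, run the algorithm, and return its value at the appended point.

Let $E\in[0,4]$ be the squared error at $x=X\sim P$. Let $\mathbb E'$ refer to the experiment in which $Y_0$ has the correct law $\mathcal N(f(X),q\sigma^2)$. In that experiment the pairs are exchangeable. By (6), with the variance multiplied by $q$,
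$$\mathbb E'E\lesssim\rho:=(\log n)^6N^{-2\alpha/(2\alpha+\kappa)}.$$
The likelihood ratio $\mathcal L$ of the artificial label to the correct one satisfies
$$(\mathbb E'\mathcal L^q)^{1/q}\le\exp\Big(\frac{q-1}{2q\sigma^2}\Big)\le\sqrt e.$$
By Hölder's inequality and $\rho\ge1/n$,
$$\mathbb E E=\mathbb E'[\mathcal LE]\le\sqrt e\,4^{1/q}(\mathbb E'E)^{1-1/q}\lesssim\rho.\qquad∎$$

## 5 High-frequency waves and planted cliques

In this section we prove Theorem 2. For an integer $L$, put
$$S=\lceil(\beta-1)(L+1)\rceil+1,\qquad m=\lfloor St/2\rfloor,\qquad s=dL+m.$$
As $L\to\infty$, the ratio $s/(S+L)$ tends to $\kappa_0$. Fix a large $L$ and a small $\eta>0$ such that
$$(1-\eta)s>\kappa'(S+L).\tag{7}$$
If $\kappa_0<2\alpha$, we also require
$$(1+\eta)s<2\alpha(S+L).\tag{8}$$
Constants may now depend on $L$ and $\eta$. Let $r\to\infty$, and put $b=\lfloor r^{1-\eta}\rfloor$ and $F=r^S$.

### 5.1 One wave for each edge

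**The input distribution.** The interval of level $0$ is $[0,1]$. To obtain the intervals of level $i$, cut each interval of level $i-1$ into $b$ equal pieces and keep the middle third of each piece. Such an interval $I$ has length $\delta_i=(3b)^{-i}$, a left endpoint $x_I$, and an index $c(I)\in[b]$ among its siblings.

Put $\delta=\delta_L$. Products of $d$ intervals of level $L$ are called *cubes*. There are $C=b^{dL}$ of them, and $P$ is uniform on their union. Its density is $3^{dL}$. A cube $Q_{\mathbf c}$ is specified by an array $\mathbf c=(c_{ij})\in[b]^{L\times d}$. Here $c_{ij}$ is the index of the level-$i$ interval $I_{ij}$ that contains the $j$th side of the cube.

**Digit positions.** Partition $[d]$ into groups $G_1,\dots,G_t$, each of size at least $\lfloor d/t\rfloor$. By the hypothesis on $\beta$, each group size $p$ satisfies $p/(\beta-1)\le p-1$. If $j$ has rank $\nu\in\{0,\dots,p-1\}$ in a group of size $p$, define
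$$\pi(i,j)=\lceil(\beta-1)(i+\nu/p)\rceil+1,\qquad i\in[L].$$
These positions have three properties.

- **(P1)** We have $(\beta-1)i+1\le\pi(i,j)\le S$.
- **(P2)** For fixed $j$, the positions $\pi(i,j)$ are distinct.
- **(P3)** For each $q\in[S]$, every group contains a coordinate $j$ such that $\pi(i,j)\ne q$ for all $i$.

The first two are immediate. For (P3), the equation $\pi(i,j)=q$ confines the integer $pi+\nu$ to a half-open interval of length $p/(\beta-1)\le p-1$. So it has at most $p-1$ solutions in the group.

**The hypergraph.** We use $K=sb$ parts, so $K\le r^{1-\eta/2}$ for large $r$. Divide them into $s$ *blocks* of $b$ parts. A vertex of a block is a pair $(c,a)$, where $c\in[b]$ names its part and $a\in\{0,\dots,r-1\}$. Index the first $dL$ blocks by $(i,j)\in[L]\times[d]$.

There are $(br)^m\le F^t$ ways to choose one vertex from each of the last $m$ blocks. Fix an injection of these choices into $\{F,\dots,2F-1\}^t$.

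We use only the potential edges that have one vertex in every block. Such an edge is a triple $e=(\mathbf c,\mathbf a,\mathbf k)$, where $\mathbf a=(a_{ij})$ and $\mathbf k$ is given by the injection. Define
$$z_v^{\mathbf c,\mathbf a}(x)=\sum_{j\in G_v}\Big(x_j+\sum_{i=1}^La_{ij}r^{-\pi(i,j)}(x_j-x_{I_{ij}})\Big),$$
$$\phi_e(x)=\chi_{\mathbf k}\,\mathbf 1_{Q_{\mathbf c}}(x)\cos\big(\mathbf k\cdot z^{\mathbf c,\mathbf a}(x)/\delta\big),$$
where the $\chi_{\mathbf k}$ are independent uniform signs.

### 5.2 Near-orthogonality of the waves

Rescale $Q_{\mathbf c}$ to the unit cube. Then $\phi_e$ becomes a plane wave whose frequency vector $\omega(e)$ has coordinates
$$\omega_j(e)=k_v\rho_j\quad(j\in G_v),\qquad\rho_j=1+\sum_{i=1}^La_{ij}r^{-\pi(i,j)}\in[1,2).$$

**Lemma 7.** *For every $\mathbf c$ and every $\omega\in\mathbb R^d$, only $O(1)$ pairs $(\mathbf a,\mathbf k)$ satisfy $\|\omega(e)-\omega\|_\infty\le1$.*

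*Proof.* It suffices to treat one group $G_v$. Write $k=k_v$, and assume that a solution exists, so that $|\omega_j|\le5F$. Every solution satisfies
$$\rho_j=\omega_j/k+O(1/F),\qquad k=\omega_j/\rho_j+O(1)\qquad(j\in G_v).\tag{9}$$

We show by induction on $q=0,\dots,S$ that the possible values of $k$ lie in $O(1)$ intervals of length $Fr^{-q}$. This is clear for $q=0$.

Suppose that $k$ lies in a given interval of length $Fr^{-(q-1)}$. By (9), each $\rho_j$ lies in an interval of length $O(r^{-(q-1)})$. Take the coordinate $j$ given by (P3). The $q$th digit of $\rho_j$ in base $r$ is zero, so
$$\rho_j\in r^{-(q-1)}\mathbb Z+[0,r^{-q}).$$
Thus $\rho_j$ lies in $O(1)$ intervals of length $r^{-q}$. By (9) and $Fr^{-q}\ge1$, the value $k$ lies in $O(1)$ intervals of length $Fr^{-q}$. This completes the induction, which has a constant number of steps.

At $q=S$, only $O(1)$ values of $k$ remain. For each of them, (9) leaves $O(1)$ values of each $\rho_j$, because $\rho_j$ is a multiple of $1/F$. By (P2), $\rho_j$ determines its digits $a_{ij}$. ∎

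**Lemma 8.** *For all real coefficients $\gamma_e$ and all choices of the signs,*
$$\Big\|\sum_e\gamma_e\phi_e\Big\|_{L_2(P)}^2\lesssim\frac1C\sum_e\gamma_e^2.$$

*Proof.* The cubes are disjoint and have mass $1/C$, so it suffices to consider one rescaled cube. There the sum is the real part of $\sum_e\gamma_e'\exp(\mathrm i\,\omega(e)\cdot y)$, with $|\gamma'_e|=|\gamma_e|$.

Bound the indicator of $[0,1]^d$ by $\exp((d-\|y\|^2)/2)$ and integrate over $\mathbb R^d$. The squared norm is then at most a constant times
$$\sum_{e,e'}|\gamma_e||\gamma_{e'}|\exp\big(-\|\omega(e)-\omega(e')\|^2/2\big).$$
By Lemma 7, the Gaussian kernel in this sum has bounded row sums. The claim follows from $2|\gamma_e\gamma_{e'}|\le\gamma_e^2+\gamma_{e'}^2$. ∎

### 5.3 A clique is a composite function

Put
$$\varepsilon=r^{-\alpha(S+L)},\qquad\lambda=\varepsilon b^{-m/2},\qquad\mu=1/\log r.$$

**Lemma 9.** *Fix one vertex from each part, and let $\mathcal E$ be the set of edges $(\mathbf c,\mathbf a,\mathbf k)$ all of whose vertices are chosen. With probability $1-o(1)$ over the signs, there is $f\in\mathcal A$ such that*
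$$f=\lambda\mu\sum_{e\in\mathcal E}\phi_e\quad\text{on the support of }P,\qquad\|f\|^2_{L_2(P)}\ge\mu^2\varepsilon^2/4.$$

*Proof.* Let $a^*_{ij}(c)$ be the chosen vertex in part $c$ of block $(i,j)$. Let $\Lambda$ be the set of the $b^m$ frequencies $\mathbf k$ formed by chosen vertices.

**The features.** Fix a smooth $\psi$ supported in $(-1,2)$, with $\psi(y)=y$ on $[0,1]$. Put
$$\zeta_j(x)=x+\sum_{i=1}^L\ \sum_{I\text{ of level }i}a^*_{ij}(c(I))\,r^{-\pi(i,j)}\,\delta_i\,\psi\Big(\frac{x-x_I}{\delta_i}\Big),\qquad z_v(x)=\sum_{j\in G_v}\zeta_j(x_j).$$
The bumps of one level have disjoint supports. By (P1) and $\delta_i\ge r^{-i}$, the derivative of order $l\le\lceil\beta\rceil$ of the level-$i$ sum is
$$O\big(r^{-(\beta-1)i}\delta_i^{1-l}\big)=O\big(\delta_i^{\beta-l}\big).$$
Interpolating between consecutive orders gives $\|z_v\|_{C^\beta}\le K_0$ for a constant $K_0$.

On $Q_{\mathbf c}$ we have $z=z^{\mathbf c,\mathbf a}$ with $a_{ij}=a^*_{ij}(c_{ij})$. Therefore, on the support of $P$,
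$$\sum_{e\in\mathcal E}\phi_e=\Theta\circ z,\qquad\Theta(y)=\sum_{\mathbf k\in\Lambda}\chi_{\mathbf k}\cos(\mathbf k\cdot y/\delta).$$

**The link.** Apply Hoeffding's inequality on a polynomially fine grid in one period of $\Theta$. This gives the Salem–Zygmund bound [17]: with probability $1-o(1)$,
$$\|\Theta\|_\infty\lesssim\sqrt{b^m\log r}.$$
By Bernstein's inequality for trigonometric polynomials, each differentiation multiplies this bound by at most $2F/\delta\le2r^{S+L}$. Hence $g(y)=\lambda\mu\,\Theta(K_0y)$ satisfies
$$\|g\|_{C^\alpha}\lesssim\lambda\mu\sqrt{b^m\log r}\;r^{\alpha(S+L)}=(\log r)^{-1/2}.$$
So $f=g\circ(z/K_0)$ belongs to $\mathcal A$ for large $r$.

**The norm.** Let $\Gamma$ be the Gram matrix in $L_2(P)$ of the functions $\cos(\mathbf k\cdot z/\delta)$, $\mathbf k\in\Lambda$. Its diagonal entries are $1/2+O(1/F)$, and Lemma 8 gives $\|\Gamma\|\lesssim1$. The quadratic form $\|\Theta\circ z\|^2_{L_2(P)}=\chi^\top\Gamma\chi$ has mean $(1/2+o(1))b^m$. Its variance is at most $2\operatorname{tr}\Gamma^2\lesssim b^m$. Chebyshev's inequality completes the proof. ∎

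### 5.4 The reduction

*Proof of Theorem 2.* Set
$$N=\Big\lfloor\frac{b^s}{\varepsilon^2\log r}\Big\rfloor,\qquad\sigma^2=\Big\lceil\frac{r^{2s}}N\Big\rceil,\qquad n=N\sigma^2.$$
Then $r^{2s}\le n\le N^{O(1)}$ and
$$N=r^{(1-\eta)s+2\alpha(S+L)-o(1)}.\tag{10}$$
Under (8) we have $N\ge r^{2s}$ for large $r$, and so $\sigma=1$.

Suppose that an efficient estimator has risk at most $N^{-2\alpha/(2\alpha+\kappa')}$ on $\mathcal A$ for all large $r$. By (7) and (10), this risk is $o(\mu^2\varepsilon^2)$. We use the estimator to distinguish $H_0$ from $H_1$.

**Step 1: Gaussian edges.** Let $\varphi_a$ be the density of $\mathcal N(a,1)$. Let $p_1$ be $\varphi_\mu$ conditioned on the set $\{\varphi_\mu\le\frac32\varphi_0\}$. The discarded mass is $\exp(-\Omega(\log^2r))$. Thus $p_0=2\varphi_0-p_1$ is also a density. Both can be sampled by rejection.

Independently for each $e$, draw $V_e$ from $p_1$ if the edge is present, and from $p_0$ otherwise. Under $H_0$, the vector $V$ has law $\mathcal N(0,I)$. Under $H_1$, given the clique, its law is within $o(1)$ of $\mathcal N(\mu\mathbf 1_{\mathcal E},I)$ in total variation.

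**Step 2: a regression sample.** Draw the signs, draw $X_1,\dots,X_n\sim P$, and form the matrix $\Phi=(\phi_e(X_i))_{i,e}$. Its rows are independent given the signs. Each has squared norm at most $J=(br)^s/C$, the number of waves in one cube. By Lemma 8, $\|\mathbb E\,\Phi^\top\Phi\|\lesssim n/C$.

We use the matrix Chernoff inequality [22]. If $B$ is a sum of independent positive semidefinite $D\times D$ matrices of norm at most $J$, then for $u\ge\|\mathbb EB\|$,
$$\Pr(\|B\|\ge u)\le D\,\big(e\|\mathbb EB\|/u\big)^{u/J}.$$
It follows that, with probability $1-o(1)$,
$$\|\Phi\|^2\lesssim n/C+J\log r\lesssim n/C.$$
On this event,
$$\lambda^2\|\Phi\|^2\lesssim\varepsilon^2n/b^s\le\sigma^2/\log r.$$

We may therefore draw an independent $V'\sim\mathcal N(0,\sigma^2I-\lambda^2\Phi\Phi^\top)$ and put
$$Y=\lambda\Phi V+V'.$$
If this covariance matrix is not positive semidefinite, we answer arbitrarily.

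Up to total variation $o(1)$, the pairs $(X_i,Y_i)$ form a regression sample with noise variance $\sigma^2$. Under $H_0$, the regression function is $0\in\mathcal A$. Under $H_1$, given the clique and signs for which Lemma 9 holds, it is the function $f\in\mathcal A$ of that lemma.

**Step 3: the test.** Evaluate the estimator at $\lceil\varepsilon^{-5}\rceil$ new points drawn from $P$. Let $\|\cdot\|_*$ be the root mean square over these points. Answer $H_1$ if $\|\hat f\|_*\ge\mu\varepsilon/4$.

By Markov's inequality, $\|\hat f-f\|_*=o(\mu\varepsilon)$ with probability $1-o(1)$ under either hypothesis. By Chebyshev's inequality and $|f|\le1$, with probability $1-o(1)$ we also have
$$\|f\|_*^2=\|f\|^2_{L_2(P)}+o(\mu^2\varepsilon^2).$$
The norm $\|f\|_{L_2(P)}$ is $0$ under $H_0$ and at least $\mu\varepsilon/2$ under $H_1$. Both error probabilities therefore tend to zero. All steps take time $r^{O(1)}$, which contradicts Assumption HPC. ∎

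## 6 Conclusions and open problems

For a Hölder link and features of smoothness $\beta\ge3$, we determined the optimal polynomial-time exponent, conditionally on Assumption HPC. Pairwise comparisons reduce the cost of a cube from $M$ parameters to $\sqrt M$, and a further polynomial saving would detect planted cliques in hypergraphs.

Three questions remain.

1. **Less smooth features.** If $t$ divides $d$ and $d\ge2t$, Theorem 2 at $\beta=2+t/(d-t)$ gives the lower bound $d/2$. By inclusion this bound also holds for smaller $\beta$. At $\beta=2$, Theorem 1 gives $d/2+t/4$. We do not know the exact value there.
2. **Smoother links.** Theorem 2 holds for every $\alpha>0$, so it covers the model of [10]. We have no matching algorithm for $\alpha>1$.
3. **Stronger lower bounds.** It would be useful to prove Theorem 2 for the uniform distribution on $[0,1]^d$, and for $\sigma=1$ when $\kappa_0\ge2\alpha$. One would also like to base it on the planted clique conjecture for graphs; see [9, 16] on the relations between such conjectures.
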